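\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Lag}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\sign}{sign}

\title{On the local first-order complexity of nonsmooth optimization on Riemannian manifolds under robust isolated calmness}
\author{Claude}
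\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of first-order operations needed to solve a convex-composite problem on a Riemannian manifold, with a $\mathcal C^2$-cone reducible outer function, near a KKT pair that satisfies the strict Robinson constraint qualification and the second order sufficient condition. Let $\chi$ be the condition number of the former and $\mu$ the modulus of the latter, and let the Hessian of the Lagrangian have its spectrum in $[-\nu,L]$, where $\mu\le\nu\le L$. Given these constants and a sufficiently close starting pair, a Riemannian augmented Lagrangian method with momentum reduces the error by a factor $\varepsilon$ in $O(\chi\sqrt{L\nu}\,\mu^{-1}\log\varepsilon^{-1})$ operations. A second method needs only $O(\chi\sqrt{L/\mu}\,\log\varepsilon^{-1})$, the cost of a strongly convex problem with linear equality constraints. It uses two auxiliary vectors, which always exist and are explicit for inequality constraints, semidefinite constraints and the $\ell_1$ norm. Neither result assumes local convexity, strict complementarity or constraint non-degeneracy. For $\chi\ge16$, $L\ge2\mu$ and unrestricted dimension, both bounds are optimal for deterministic black-box methods: the first without the auxiliary vectors, the second with them.
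\end{abstract}

\section{Introduction}\label{sec:intro}

Many models in statistics and signal processing combine a manifold constraint with a nonsmooth convex term. They can be written as
\begin{equation}\label{eq:P}
\min_{x\in\M}\ f(x)+\theta(g(x)),
\end{equation}
where $\M$ is a finite-dimensional Riemannian manifold, $\Y$ is a Euclidean space, $f:\M\to\R$ and $g:\M\to\Y$ are $\mathcal C^2$, and $\theta:\Y\to(-\infty,\infty]$ is proper, closed and convex. Further constraints are included through indicator functions in $\theta$. Sparse principal component analysis, robust matrix completion and nonlinear semidefinite programming are examples.

The stability of \eqref{eq:P} was studied by Bao, Ding and Zhou \cite{BDZ}. Extending \cite{DSZ}, they proved for $\mathcal C^2$-cone reducible data that, at a local minimizer satisfying Robinson's condition, robust isolated calmness of the KKT solution mapping amounts to two conditions. These are the manifold strict Robinson constraint qualification (M-SRCQ) and the manifold second order sufficient condition (M-SOSC). They deduced a local linear rate for the Riemannian augmented Lagrangian method (ALM) of \cite{ZBDZ}. Like its Euclidean predecessors \cite{FS,KS}, that result counts multiplier updates. Each update needs the solution of a nonconvex subproblem, and how to do this efficiently is one of the two questions left open in \cite{BDZ}.

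We ask for the total cost: how many gradients, Jacobian products and proximal mappings does one more correct digit require? For a strongly convex objective with condition number $\kappa$, and linear equality constraints with condition number $\chi$, the answer is of order $\chi\sqrt\kappa$ \cite{SCKR}. Strong variational sufficiency makes the ALM subproblems locally convex \cite{R23}, and also gives local convergence of ADMM for polyhedral problems \cite{XYL}, but it is more restrictive than the M-SOSC. Without second order conditions, bounds such as those in \cite{DHWW,SDH,ZL} are polynomial in $1/\varepsilon$. We know of no accelerated bound, and no matching lower bound, under the M-SRCQ and M-SOSC alone.

A simple example shows the difficulty. For $0<\tau,\lambda<1$ and $u_0:=0$, consider
\begin{equation}\label{eq:ex}
\min_{s,u\in\R^n}\ \frac L4\|s\|^2+\frac{\sqrt{L\nu}}2\ip su
\quad\text{s.t.}\quad s\ge0,\quad u\ge0,\quad \tau s_i\ge u_i-\lambda u_{i-1}\ \ (1\le i\le n).
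\end{equation}
Both conditions hold at the origin. However, the objective is indefinite and the feasible cone has interior points. Hence no penalty parameter makes the augmented Lagrangian convex near the solution.

Let $\mu\le\nu\le L$ and $\chi$ be the constants of Definition~\ref{def:class} below, and put
\begin{equation}\label{eq:Lambda}
\Lambda_\nu=\chi\frac{\sqrt{L\nu}}{\mu},\qquad \Lambda_\mu=\chi\sqrt{\frac L\mu}.
\end{equation}
We prove three results. The first two are local, concern $\mathcal C^2$-cone reducible $\theta$, and assume that the constants are known.
\begin{itemize}
\item The Riemannian ALM, with a fixed number of momentum steps per subproblem and an averaged multiplier update, costs $O(\Lambda_\nu)$ operations per digit (Theorem~\ref{thm:alm}).
\item Given two vectors that we call \emph{probes}, a second method costs $O(\Lambda_\mu)$ per digit (Theorem~\ref{thm:probe}). This is the convex rate, whatever the negative curvature $\nu$. For a semidefinite constraint the probes are $\pm I$.
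\item If $\chi\ge16$ and $L\ge2\mu$, then in high dimension no deterministic black-box method improves on $\Lambda_\nu$ without probes, or on $\Lambda_\mu$ with them, by more than an absolute factor (Theorem~\ref{thm:lower}).
\end{itemize}
For $\nu=L$ and $\kappa=L/\mu$ the two costs are $\chi\kappa$ and $\chi\sqrt\kappa$. The first lower bound applies to the usual first-order multiplier methods on \eqref{eq:ex} itself (Remark~\ref{rm:classical}), so these methods lose a factor $\sqrt\kappa$ that can be recovered.

Several ingredients have precedents. Acceleration under star-convexity and its relatives is studied in \cite{HSS}, and without line search, under a lower curvature bound, in \cite{HADR}. Averaging of multipliers follows Nesterov \cite{N05}. The merit function of Section~\ref{sec:probe} extends the exact augmented Lagrangian of Di Pillo and Grippo \cite{DG}. Releasing or enforcing weakly active constraints is familiar from active set identification \cite{FFK} and from the corrected semismooth Newton method of \cite{FDL}. The lower bounds use the chain and rotation technique of \cite{Nem,OX}.

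Section~\ref{sec:pre} quantifies the two conditions and collects some tools. Sections~\ref{sec:alm} and \ref{sec:probe} analyze the two methods, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:app} gives applications, and Section~\ref{sec:con} concludes.

\section{Preliminaries and notations}\label{sec:pre}

We write $d$ for the Riemannian distance, $\delta_C$ for the indicator of a set $C$, and $q^*$ for the conjugate of a function $q$. For a convex cone $C$, its polar is $C^\circ$, and $\lin C=C\cap(-C)$. We fix a smooth retraction $\mathcal R$, with $\mathcal R_x(\xi)=x+\xi$ in a Euclidean space.

Let $\Lag(x,y)=f(x)+\ip y{g(x)}$. Throughout, $(x^*,y^*)$ is a KKT pair: $\grad_x\Lag(x^*,y^*)=0$ and $y^*\in\partial\theta(z^*)$, where $z^*=g(x^*)$. Put
\[
\X=T_{x^*}\M,\qquad H=\operatorname{Hess}_x\Lag(x^*,y^*),\qquad A=Dg(x^*).
\]
Our standing assumption on $\theta$ is that, as $t\downarrow0$,
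\begin{equation}\label{eq:q}
\theta_t(w):=\frac{\theta(z^*+tw)-\theta(z^*)-t\ip{y^*}w}{t^2}
\quad\text{epi-converges to}\quad q(w)=\tfrac12\ip w{Qw}+\delta_C(w),
\end{equation}
where $Q$ is symmetric and $C$ is a closed convex cone. This holds for indicators of $\mathcal C^2$-cone reducible sets \cite[Section 6]{MMS}. Passing to epigraphs, it holds for $\mathcal C^2$-cone reducible functions, and it is preserved by separable sums. It therefore covers the setting of \cite{BDZ}. There $C$ is the critical cone of $\theta$, and $-\ip w{Qw}$ is the sigma term.

The function $q$ is closed, convex, nonnegative and positively homogeneous of degree two. For any such function, comparing $z$ with its positive multiples gives
\begin{equation}\label{eq:euler}
\eta\in\partial q(z)\quad\Longrightarrow\quad q(z)=q^*(\eta)=\tfrac12\ip\eta z .
\end{equation}
The \emph{model problem}, which has the KKT pair $(0,0)$, is
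\begin{equation}\label{eq:model}
\min_{\xi\in\X}\ \varphi(\xi):=\tfrac12\ip\xi{H\xi}+q(A\xi).
\end{equation}
In this notation the M-SRCQ reads $A\X+C=\Y$. It makes the multiplier unique, and the M-SOSC then says that $\varphi(\xi)>0$ for $\xi\ne0$.

\begin{definition}\label{def:class}
Let $0<\mu\le\nu\le L$ and $0<\sigma\le a$, and put $\chi=a/\sigma$. Problem \eqref{eq:P}, with the pair $(x^*,y^*)$, belongs to the class $\mathcal P=\mathcal P(\mu,\nu,L,\sigma,a)$ if \eqref{eq:q} holds, $-\nu I\preceq H\preceq LI$, $\|A\|\le a$, and
\begin{align}
\varphi(\xi)&\ge\frac\mu2\|\xi\|^2 &&\forall\,\xi\in\X,\label{eq:S}\\
\min_{\xi\in\X}\Big\{\frac L2\|\xi\|^2+q(A\xi+w)\Big\}&\le\frac{L}{2\sigma^2}\|w\|^2 &&\forall\,w\in\Y.\label{eq:R}
\end{align}
\end{definition}

For equality constraints, \eqref{eq:R} says that $AA^*\succeq\sigma^2I$.

\begin{proposition}\label{pro:class}
Under \eqref{eq:q}, the M-SRCQ and M-SOSC hold if and only if the problem belongs to $\mathcal P$ for some constants. In that case
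\begin{equation}\label{eq:dual}
\sigma^2\|\eta\|^2\le\|A^*\eta\|^2+2Lq^*(\eta)\qquad\forall\,\eta\in\Y.
\end{equation}
\end{proposition}
\begin{proof}
By lower semicontinuity and homogeneity, the M-SOSC is equivalent to \eqref{eq:S} for some $\mu$. Clearly \eqref{eq:R} implies the M-SRCQ. Conversely, decompose the vectors of a basis of $\Y$, and their negatives, according to $A\X+C=\Y$. Nonnegative combinations then give, for each $w$, a vector $\xi$ with $A\xi+w\in C$ and $\|\xi\|=O(\|w\|)$. This is \eqref{eq:R} for small $\sigma$.

For $\xi$ attaining the minimum in \eqref{eq:R}, Fenchel's inequality gives
\[
\ip\eta w=\ip\eta{A\xi+w}-\ip{A^*\eta}\xi\le q^*(\eta)+\frac{\|A^*\eta\|^2}{2L}+\frac{L\|w\|^2}{2\sigma^2}.
\]
Taking $w=\sigma^2\eta/L$ yields \eqref{eq:dual}.
\end{proof}

An \emph{oracle call} submits $x\in\M$, $v,w\in\Y$ and $t>0$, and receives
\[
f(x),\quad \grad f(x),\quad g(x),\quad Dg(x)^*v,\quad \theta(w),\quad \prox_{t\theta}(w).
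\]
We count only oracle calls. Errors are measured by
\[
\Delta_\alpha(x,y)=\Big(d(x,x^*)^2+\frac{\sigma^2}{L\alpha}\|y-y^*\|^2\Big)^{1/2},\qquad\alpha\in\{\nu,L\}.
\]

Given a base point $x$, a parameter $\rho>0$ and a map $\pi:\Y\to\Y$, we attach to $(\xi,y)\in T_x\M\times\Y$ the quantities
\begin{equation}\label{eq:four}
\begin{aligned}
z&=\pi\big(g(\mathcal R_x\xi)+y/\rho\big),& r&=g(\mathcal R_x\xi)-z,\\
\eta&=y+\rho r,& h&=D\mathcal R_x(\xi)^*\grad_x\Lag(\mathcal R_x\xi,\eta).
\end{aligned}
\end{equation}
For $\pi=\prox_{\theta/\rho}$, the vector $\eta$ is the classical multiplier update, and $h$ is the gradient of the augmented Lagrangian pulled back to $T_x\M$. For the model problem we measure $\xi$ from the solution instead of the base point, so that
\begin{equation}\label{eq:fourmodel}
z=\pi(A\xi+y/\rho),\qquad r=A\xi-z,\qquad\eta=y+\rho r,\qquad h=H\xi+A^*\eta .
\end{equation}
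The next lemma will transfer estimates from the model to \eqref{eq:P}.

\begin{lemma}\label{lem:scale}
Let $t_n\downarrow0$ and $\Exp_{x^*}^{-1}(x_n)/t_n\to\xi_0$. Identify $T_{x_n}\M$ with $\X$ by parallel transport, and put $x_n(\xi)=\mathcal R_{x_n}(t_n\xi)$. Then, uniformly for bounded $\xi,v,w$,
\begin{gather*}
t_n^{-1}\Exp_{x^*}^{-1}(x_n(\xi))\to\xi_0+\xi,\qquad
t_n^{-1}\big(g(x_n(\xi))-z^*\big)\to A(\xi_0+\xi),\\
t_n^{-1}D\mathcal R_{x_n}(t_n\xi)^*\grad_x\Lag(x_n(\xi),y^*+t_nv)\to H(\xi_0+\xi)+A^*v,\\
t_n^{-1}\big(\prox_{\theta/\rho}(z^*+y^*/\rho+t_nw)-z^*\big)\to\prox_{q/\rho}(w).
\end{gather*}
\end{lemma}
\begin{proof}
The first three limits are first order Taylor expansions, because $\mathcal R_x(0)=x$, $D\mathcal R_x(0)=I$ and $\grad_x\Lag(x^*,y^*)=0$. The last left-hand side equals $\prox_{\theta_{t_n}/\rho}(w)$. It converges pointwise by \eqref{eq:q} and Attouch's theorem \cite[Theorems 12.32 and 12.35]{RW}. The convergence is locally uniform because proximal mappings are nonexpansive.
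\end{proof}

We call a problem \emph{exact} if $\M$ is Euclidean, $f$ is quadratic, $g$ is affine and $\theta_1=q$. For such a problem, translating $(x^*,y^*,z^*)$ to the origin turns \eqref{eq:four} into \eqref{eq:fourmodel}, and no limit is needed.

Both methods use the following form of Nesterov's scheme. Given a vector field $G$ on a Euclidean space, $\ell>0$ and $u_0=v_0$, put $b_j=j/(2\ell)$ and $B_j=b_1+\dots+b_j=j(j+1)/(4\ell)$, and compute
\begin{equation}\label{eq:mom}
p_j=\frac{B_{j-1}u_{j-1}+b_jv_{j-1}}{B_j},\qquad v_j=v_{j-1}-b_jG(p_j),\qquad u_j=\frac{B_{j-1}u_{j-1}+b_jv_j}{B_j}.
\end{equation}
Note that $u_j$ and $p_{j+1}$ are convex combinations of $v_0,\dots,v_j$.

\begin{lemma}\label{lem:mom}
Let $G=\nabla\Phi$ be $\ell$-Lipschitz, and let $\Phi+\frac c2\|\cdot\|^2$ be convex for some $c\ge0$. Then $V_j=B_j\Phi(u_j)+\frac12\|v_j\|^2$ satisfies
\[
V_j-V_{j-1}\le\frac c{2\ell}\|v_{j-1}-u_{j-1}\|^2+b_j\big(\Phi(p_j)-\ip{G(p_j)}{p_j}\big).
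\]
\end{lemma}
\begin{proof}
Write $G_j=G(p_j)$. Since $u_j=p_j-(b_j^2/B_j)G_j$ and $b_j^2/B_j\le1/\ell$, we have $B_j\Phi(u_j)\le B_j\Phi(p_j)-\frac12b_j^2\|G_j\|^2$. Expand $\|v_j\|^2$ and use $b_jv_{j-1}=b_jp_j+B_{j-1}(p_j-u_{j-1})$ to obtain
\[
V_j-V_{j-1}\le B_{j-1}\big(\Phi(p_j)-\Phi(u_{j-1})-\ip{G_j}{p_j-u_{j-1}}\big)+b_j\big(\Phi(p_j)-\ip{G_j}{p_j}\big).
\]
The first bracket is at most $\frac c2\|p_j-u_{j-1}\|^2=\frac c2(b_j/B_j)^2\|v_{j-1}-u_{j-1}\|^2$.
\end{proof}

\section{An accelerated Riemannian augmented Lagrangian method}\label{sec:alm}

In this section we put $\gamma=L\nu/(\mu\sigma^2)$. No attempt is made to optimize numerical constants.

\begin{algo}\label{alg:alm}
Set $\rho=2^{17}\gamma$, $\ell=2\rho a^2$, $N=\lceil2^{14}\Lambda_\nu\rceil$ and $\pi=\prox_{\theta/\rho}$. Given $(x^k,y^k)$:
\begin{enumerate}
\item Let $h(\xi)$ and $\eta(\xi)$ be given by \eqref{eq:four} with $x=x^k$ and $y=y^k$. Run $N$ steps of \eqref{eq:mom} in $T_{x^k}\M$ with $G=h$ and $v_0=0$.
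\item Set $x^{k+1}=\mathcal R_{x^k}\big(B_N^{-1}\sum_{j=1}^Nb_jp_j\big)$ and $y^{k+1}=B_N^{-1}\sum_{j=1}^Nb_j\eta(p_j)$.
\end{enumerate}
\end{algo}

\subsection{The geometry of the subproblem}

We first extend the growth condition \eqref{eq:S} to pairs $(\xi,z)$ with $z\ne A\xi$. Define
\begin{equation}\label{eq:E}
E(\xi,z)=\frac\mu{8\nu}\Big(\tfrac12\ip\xi{(H+2\nu I)\xi}+q(z)\Big)\ \ge\ \frac\mu{16}\|\xi\|^2 .
\end{equation}

\begin{lemma}\label{lem:growth}
For a problem in $\mathcal P$ and all $(\xi,z)\in\X\times\Y$,
\[
E(\xi,z)\le\tfrac12\ip\xi{H\xi}+q(z)+8\gamma\|A\xi-z\|^2 .
\]
\end{lemma}
\begin{proof}
We may assume $q(z)<\infty$. The function $m(\xi,z)=\frac12\ip\xi{(H+\nu I)\xi}+q(z)$ is convex, nonnegative and positively homogeneous of degree two. Hence $\sqrt m$ is subadditive.

Put $r=A\xi-z$ and $t=\sqrt L\|r\|/\sigma$. By \eqref{eq:R} there is $\xi'$ such that $z'=A\xi'+r$ satisfies $L\|\xi'\|^2+2q(z')\le t^2$. Then $m(\xi',z')\le t^2$ and $\frac{\mu+\nu}2\|\xi'\|^2\le t^2$. As $z+z'=A(\xi+\xi')$, condition \eqref{eq:S} gives
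\[
\sqrt{\tfrac{\mu+\nu}2}\,\|\xi\|\le\sqrt{m(\xi+\xi',z+z')}+t\le\sqrt{m(\xi,z)}+2t .
\]
Write $m=m(\xi,z)$, $n=\frac\nu2\|\xi\|^2$ and $\epsilon=\mu/(2\nu)\le\frac12$. Squaring gives $(1+2\epsilon)n\le(1+\epsilon)m+4(1+\epsilon^{-1})t^2$, that is,
\[
(1+\tfrac32\epsilon)(m-n)\ge\tfrac\epsilon2(m+n)-4(1+\epsilon)t^2/\epsilon .
\]
Therefore $m-n\ge\frac\epsilon4(m+n)-4t^2/\epsilon$, which is the assertion.
\end{proof}

The subproblem need not be convex. It is, however, star-convex about the solution of the original problem, up to a term that depends only on the multiplier error.

\begin{lemma}\label{lem:star}
Consider the model of a problem in $\mathcal P$. Let $\rho\ge64\gamma$, fix $y$, and put
\[
\Phi(\xi)=\tfrac12\ip\xi{H\xi}+\min_z\Big\{q(z)+\frac\rho2\|A\xi+y/\rho-z\|^2\Big\}+\frac{\|y\|^2}{4\rho}.
\]
With $z$ the minimizer, we have $\Phi(\xi)\ge0$ and
\[
\Phi(\xi)-\ip{\nabla\Phi(\xi)}\xi\le-E(\xi,z)+\frac{3\|y\|^2}{2\rho}.
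\]
\end{lemma}
\begin{proof}
Use \eqref{eq:fourmodel} with $\pi=\prox_{q/\rho}$, so that $\nabla\Phi(\xi)=h$ and $\eta\in\partial q(z)$. Put
\[
\Phi_0=\Phi(\xi)-\frac{\|y\|^2}{4\rho}=\tfrac12\ip\xi{H\xi}+q(z)+\frac{\|\eta\|^2}{2\rho}.
\]
Since $8\gamma\|r\|^2\le(\|\eta\|^2+\|y\|^2)/(4\rho)$, Lemma~\ref{lem:growth} gives
\[
\Phi_0\ge E(\xi,z)+\frac{\|\eta\|^2-\|y\|^2}{4\rho}.
\]
In particular $\Phi\ge0$. By \eqref{eq:euler}, $\ip h\xi=\ip\xi{H\xi}+2q(z)+\ip\eta r=2\Phi_0-\ip\eta y/\rho$. Hence
\[
\Phi(\xi)-\ip h\xi=-\Phi_0+\frac{\|y\|^2}{4\rho}+\frac{\ip\eta y}\rho ,
\]
and it remains to use $\ip\eta y\le\frac14\|\eta\|^2+\|y\|^2$.
\end{proof}

\subsection{Local convergence analysis}

\begin{theorem}\label{thm:alm}
Let problem \eqref{eq:P} belong to $\mathcal P$. If $(x^0,y^0)$ is sufficiently close to $(x^*,y^*)$, then Algorithm~\ref{alg:alm} satisfies
\[
\Delta_\nu(x^{k+1},y^{k+1})\le\tfrac23\,\Delta_\nu(x^k,y^k)\qquad\forall\,k\ge0 .
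\]
Thus $O(\Lambda_\nu\log\varepsilon^{-1})$ oracle calls reduce $\Delta_\nu$ by a factor $\varepsilon\le\frac12$, with an absolute implied constant. For an exact problem this holds from every starting pair.
\end{theorem}
\begin{proof}
\emph{The model problem.} Consider one iteration from $(\xi_0,y)$, so that $v_0=\xi_0$. The function $\Phi$ of Lemma~\ref{lem:star} has a gradient with Lipschitz constant $L+\rho a^2\le\ell$, and $\Phi+\frac\nu2\|\cdot\|^2$ is convex. Since $\ell=2^{18}\mu\Lambda_\nu^2$, $\mu\Lambda_\nu\ge\nu$ and $N\le2^{15}\Lambda_\nu$, we have
\begin{equation}\label{eq:par}
8\nu N\le\ell,\qquad \mu B_N\ge\mu N^2/(4\ell)\ge256 .
\end{equation}
Let $z_j,\eta_j,h_j$ be the quantities \eqref{eq:fourmodel} at $(p_j,y)$. Put $E_j=E(p_j,z_j)$ and $V_{\max}=\max_{j\le N}V_j$. As $\Phi\ge0$, all $u_j$ and $v_j$ have squared norm at most $2V_{\max}$. Lemmas~\ref{lem:mom} and \ref{lem:star} give, for $j\le N$,
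\[
V_j+\sum_{i\le j}b_iE_i\le\tfrac12\|\xi_0\|^2+\frac{3B_N\|y\|^2}{2\rho}+\frac{4\nu N}\ell V_{\max}
\le\tfrac12mB_N+\tfrac12V_{\max},
\]
where $m=\|\xi_0\|^2/B_N+3\|y\|^2/\rho$. Hence $V_{\max}\le mB_N$. Denote averages with weights $b_j/B_N$ by a bar. Then
\[
\bar E\le m,\qquad \|\bar h\|^2=\frac{\|v_0-v_N\|^2}{B_N^2}\le\frac{8m}{B_N}.
\]

The new pair is $(\bar p,\bar\eta)$. By \eqref{eq:E} and convexity, $\|\bar p\|^2\le16m/\mu$. For the multiplier, we have $A^*\bar\eta=\bar h-H\bar p$. By \eqref{eq:euler} and convexity, $q^*(\bar\eta)$ is at most the average of the numbers $q(z_j)$. Moreover $H^2\preceq L(H+2\nu I)$, since the spectrum of $H$ lies in $[-\nu,L]$. Thus \eqref{eq:dual} gives
\[
\sigma^2\|\bar\eta\|^2\le2\|\bar h\|^2+2\|H\bar p\|^2+2Lq^*(\bar\eta)\le\frac{16m}{B_N}+\frac{32L\nu}\mu\bar E\le\frac{48L\nu}{\mu}m .
\]
By \eqref{eq:par} and the choice of $\rho$,
\[
\Delta_\nu(\bar p,\bar\eta)^2\le\frac{64m}\mu\le\frac14\|\xi_0\|^2+\frac{192}{2^{17}}\frac{\sigma^2}{L\nu}\|y\|^2\le\frac14\Delta_\nu(\xi_0,y)^2 .
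\]
So on the model, and hence on every exact problem, one iteration at least halves $\Delta_\nu$.

\emph{The general problem.} The KKT pair is a fixed point. Suppose that the inequality fails for one iteration from each of a sequence of pairs $(x_n,y_n)\to(x^*,y^*)$. Put $t_n=\Delta_\nu(x_n,y_n)>0$. Along a subsequence, $t_n^{-1}(\Exp_{x^*}^{-1}x_n,\,y_n-y^*)$ converges to a pair $(\xi_0,y)$ whose model error is one.

Apply Lemma~\ref{lem:scale} inductively for $j=1,\dots,N$. The vectors $\xi_0+p_j/t_n$, $\xi_0+u_j/t_n$, $\xi_0+v_j/t_n$ and $(\eta(p_j)-y^*)/t_n$ are defined for large $n$, and they converge to the corresponding model iterates started at $(\xi_0,y)$. Consequently the new error, divided by $t_n$, has a limit at most $\frac12$. This is a contradiction.

Finally, each step of \eqref{eq:mom} uses three oracle calls.
\end{proof}

\section{A method with the convex rate}\label{sec:probe}

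Algorithm~\ref{alg:alm} loses the factor $\sqrt{\nu/\mu}$ because its penalty has to dominate the negative curvature of $H$ outside the critical cone. We now use a much smaller penalty and obtain convexity in another way. In this section
\[
\rho=\frac L{a\sigma},\qquad\omega=\frac L\sigma,\qquad\kappa=\frac L\mu ,
\]
so that $\omega=\rho a$, $\rho a^2=L\chi$ and $\omega^2=L\chi\rho$. Pairs $p=(\xi,y)$ carry the inner product with norm $\|p\|_\omega^2=\|\xi\|^2+\|y\|^2/\omega^2$, which corresponds to $\Delta_L$. With the quantities \eqref{eq:four} or \eqref{eq:fourmodel}, define
\[
F[\pi](p)=(h,\omega^2r),\qquad\text{so that}\qquad\|F[\pi](p)\|_\omega^2=\|h\|^2+\omega^2\|r\|^2 .
\]

\subsection{Two linearizations and their probes}

Put
\[
q_+=\tfrac12\ip\cdot{Q\,\cdot}+\delta_{\spn C},\qquad q_-=\tfrac12\ip\cdot{Q\,\cdot}+\delta_{\lin C},
\]
so that $q_+\le q\le q_-$. In nonlinear programming, $q_+$ drops the weakly active constraints and $q_-$ turns them into equalities. Both functions are convex, because $q$ is convex and $C$ has interior points in $\spn C$. Let $P=\prox_{q/\rho}$ and $P_\pm=\prox_{q_\pm/\rho}$. The maps $P_\pm$ are linear, and $P$ is positively homogeneous.

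\begin{definition}\label{def:probe}
Vectors $\zeta_+,\zeta_-\in\Y$ are \emph{probes} if, for each sign, $P=P_\pm$ on the closed unit ball centered at $\zeta_\pm$.
\end{definition}

\begin{proposition}\label{pro:probe}
Probes exist. If $C$ is a subspace, any two vectors are probes. For any probes,
\begin{equation}\label{eq:extrap}
2P(w+\beta\zeta_\pm)-P(w+2\beta\zeta_\pm)=P_\pm w\qquad\text{whenever }\|w\|\le\beta .
\end{equation}
\end{proposition}
\begin{proof}
The range of $P_+$ is $\spn C$, so we can choose $\zeta_+$ with $P_+\zeta_+\in\operatorname{ri}C$. For $w$ near $\zeta_+$ we have $P_+w\in C$, and hence $Pw=P_+w$.

Next choose $\zeta_-\in\operatorname{ri}C^\circ$. The cone $C^\circ$ spans $(\lin C)^\perp$, so $P_-\zeta_-=0$. Let $w$ be near $\zeta_-$ and $z=P_-w$. The vector $\rho(w-z)-Qz$ lies in $(\lin C)^\perp$ and is near $\rho\zeta_-$. It therefore belongs to $C^\circ$, which is the normal cone to $C$ at $z$. Thus $Pw=z$.

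By homogeneity, large multiples of these two vectors are probes. If $C$ is a subspace, then $P=P_+=P_-$. Finally, if $\|w\|\le\beta$, homogeneity gives $P(w+j\beta\zeta_\pm)=P_\pm w+j\beta P_\pm\zeta_\pm$ for $j=1,2$, and \eqref{eq:extrap} follows.
\end{proof}

The coefficients on the left of \eqref{eq:extrap} sum to one. The formula can therefore be applied to $\prox_{\theta/\rho}$ without knowing $z^*$, $y^*$, $C$ or $Q$.

\begin{algo}\label{alg:probe}
Let $\zeta_\pm$ be probes. Set $\ell=128L\chi^2$ and $N=\lceil256\Lambda_\mu\rceil$. Given $(x^k,y^k)$, use the base point $x^k$ in \eqref{eq:four}.
\begin{enumerate}
\item Put $\beta=1000\,a\chi\mu^{-1}\|F[\prox_{\theta/\rho}](0,y^k)\|_\omega$ and $F_\pm=F[\pi_\pm]$, where
\[
\pi_\pm(w)=2\prox_{\theta/\rho}(w+\beta\zeta_\pm)-\prox_{\theta/\rho}(w+2\beta\zeta_\pm).
\]
\item Run $N$ steps of \eqref{eq:mom} in $T_{x^k}\M\times\Y$ from $v_0=(0,y^k)$, with
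\[
G(p)=F_+(p)+6\chi\big(F_-(p)-F_+(p)\big)+8\big(F_+(p+F_+(p)/L)-F_+(p)\big).
\]
\item Write $u_N=(\xi,y)$, and set $x^{k+1}=\mathcal R_{x^k}(\xi)$ and $y^{k+1}=y$.
\end{enumerate}
\end{algo}

\subsection{A strongly convex merit function}

In this subsection we work with the model of a problem in $\mathcal P$. Put $F=F[P]$ and $K_\pm=F[P_\pm]$. The second estimate below is a quantitative form of isolated calmness.

\begin{lemma}\label{lem:res}
For all $p=(\xi,y)$,
\[
\|p\|_\omega^2\le16\big(\|\xi\|^2+\|K_+p\|_\omega^2/L^2\big),\qquad \|p\|_\omega\le\frac{144}\mu\|F(p)\|_\omega .
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:fourmodel} with $\pi=P$ or $\pi=P_+$. Since $q^*\le q_+^*$, in both cases \eqref{eq:euler} gives $2q^*(\eta)\le\ip\eta z=\ip{A^*\eta}\xi-\ip\eta r$. Put
\[
e=\frac{\|\eta\|}\omega,\qquad b=\frac{\|A^*\eta\|}L\le\|\xi\|+\frac{\|h\|}L,\qquad c=\frac{\|r\|}\sigma,\qquad t=\frac{\|F[\pi](p)\|_\omega}L,
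\]
and $s=(\|\xi\|^2+t^2)^{1/2}$. Note that $t^2=\|h\|^2/L^2+c^2$. Dividing \eqref{eq:dual} by $L^2$ gives $e^2\le b^2+b\|\xi\|+ec$. Hence
\[
e^2\le3b^2+\|\xi\|^2+c^2\le7s^2 .
\]
Also $\|y\|/\omega\le e+\|r\|/a\le e+c$. It follows that $\|p\|_\omega\le4s$. For $\pi=P_+$ this is the first estimate.

For $\pi=P$, we have $\frac12\ip\xi{H\xi}+q(z)=\frac12\ip h\xi-\frac12\ip\eta r$. Lemma~\ref{lem:growth}, together with $e\le3s$ and $\gamma\sigma^2\le L\kappa$, gives
\[
\frac\mu{16}\|\xi\|^2\le2Lts+8L\kappa t^2 .
\]
So $s^2\le32\kappa ts+129\kappa^2t^2$. Therefore $s\le36\kappa t$, which gives the second estimate.
\end{proof}

The augmented Lagrangians of the two linearizations are the quadratic forms
\[
\Lag_\pm(p)=\tfrac12\ip\xi{H\xi}+\min_z\Big\{q_\pm(z)+\frac\rho2\|A\xi+y/\rho-z\|^2\Big\}-\frac{\|y\|^2}{2\rho}.
\]
Their gradients for the weighted inner product are $K_\pm p$, so the maps $K_\pm$ are self-adjoint. Either map can be singular. The main point of this section is that a suitable combination is well conditioned.

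\begin{proposition}\label{pro:merit}
The quadratic form
\[
\Psi(p)=\Lag_+(p)+6\chi\big(\Lag_-(p)-\Lag_+(p)\big)+\frac4L\|K_+p\|_\omega^2
\]
satisfies $\frac\mu{64}\|p\|_\omega^2\le\Psi(p)\le64L\chi^2\|p\|_\omega^2$.
\end{proposition}
\begin{proof}
We have
\begin{equation}\label{eq:arg}
\|A\xi+y/\rho\|\le\sqrt2\,a\|p\|_\omega .
\end{equation}
So the minima in $\Lag_\pm$ lie between $0$ and $L\chi\|p\|_\omega^2$. Also $\|y\|^2/\rho=L\chi\|y\|^2/\omega^2$. Hence $|\Lag_+(p)|\le\frac32L\chi\|p\|_\omega^2$ and $\|K_+\|\le3L\chi$. The upper bound follows, since $\frac32+6+36\le64$.

For the lower bound, let $z_\pm,r_\pm,\eta_\pm,h_\pm$ be given by \eqref{eq:fourmodel} with $\pi=P_\pm$, and put $e=z_--z_+\in\spn C$. The function minimized in $\Lag_+$ is quadratic on $\spn C$ with minimizer $z_+$. Its value at $z_-$ is the minimum in $\Lag_-$. Therefore
\begin{equation}\label{eq:gap}
\Lag_-(p)-\Lag_+(p)=q_+(e)+\frac\rho2\|e\|^2 .
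\end{equation}
By \eqref{eq:R} there is $\xi'$ such that $z'=A\xi'+r_-$ belongs to $C$ and
\begin{equation}\label{eq:corr}
\frac L2\|\xi'\|^2+q(z')\le\frac{\chi\rho}2\|r_-\|^2\le\chi\rho\big(\|r_+\|^2+\|e\|^2\big).
\end{equation}
Since $z_-\in\lin C$, the vector $A(\xi+\xi')=z_-+z'$ lies in $C$, where $q$ coincides with $q_+$. It differs from $z_+$ by $e+z'=A\xi'+r_+$. Expand $q_+$ at $z_+$, using $\eta_+\in\partial q_+(z_+)$ and
\[
\Lag_+(p)=\tfrac12\ip\xi{H\xi}+q_+(z_+)+\ip{\eta_+}{r_+}-\frac\rho2\|r_+\|^2 .
\]
This gives the identity
\[
\varphi(\xi+\xi')=\Lag_+(p)+\frac\rho2\|r_+\|^2+\ip{h_+}{\xi'}+\tfrac12\ip{\xi'}{H\xi'}+q_+(e+z').
\]
By \eqref{eq:S}, $\frac\mu4\|\xi\|^2\le\varphi(\xi+\xi')+\frac L2\|\xi'\|^2$. Moreover $q_+(e+z')\le2q_+(e)+2q(z')$. Using Young's inequality, and then \eqref{eq:corr} and \eqref{eq:gap}, we obtain
\begin{align*}
\frac\mu4\|\xi\|^2
&\le\Lag_+(p)+\frac\rho2\|r_+\|^2+\frac{\|h_+\|^2}{2L}+\frac{3L}2\|\xi'\|^2+2q(z')+2q_+(e)\\
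&\le\Lag_+(p)+\frac72\chi\rho\|r_+\|^2+\frac{\|h_+\|^2}{2L}+3\chi\rho\|e\|^2+2q_+(e)\\
&\le\Lag_+(p)+\frac7{2L}\|K_+p\|_\omega^2+6\chi\big(\Lag_-(p)-\Lag_+(p)\big).
\end{align*}
Thus
\[
\Psi(p)\ge\frac\mu4\|\xi\|^2+\frac1{2L}\|K_+p\|_\omega^2\ge\frac\mu4\Big(\|\xi\|^2+\frac{\|K_+p\|_\omega^2}{L^2}\Big),
\]
and Lemma~\ref{lem:res} completes the proof.
\end{proof}

\subsection{Local convergence analysis}

\begin{theorem}\label{thm:probe}
Let problem \eqref{eq:P} belong to $\mathcal P$, and let $\zeta_\pm$ be probes. If $(x^0,y^0)$ is sufficiently close to $(x^*,y^*)$, then Algorithm~\ref{alg:probe} satisfies
\[
\Delta_L(x^{k+1},y^{k+1})\le\tfrac23\,\Delta_L(x^k,y^k)\qquad\forall\,k\ge0 .
\]
Thus $O(\Lambda_\mu\log\varepsilon^{-1})$ oracle calls reduce $\Delta_L$ by a factor $\varepsilon\le\frac12$, with an absolute implied constant. For an exact problem this holds from every starting pair.
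\end{theorem}
\begin{proof}
Consider one iteration on the model from $v_0$. Suppose first that $F_\pm$ are replaced by $K_\pm$. Then
\[
G=K_++6\chi(K_--K_+)+\frac8LK_+^2=\nabla\Psi .
\]
By Proposition~\ref{pro:merit}, $\Psi$ is convex and $G$ is $\ell$-Lipschitz. Since $\Psi(p)-\ip{G(p)}p_\omega=-\Psi(p)\le0$, Lemma~\ref{lem:mom} with $c=0$ gives $V_j\le V_0$. Hence $\|p_j\|_\omega\le\|v_0\|_\omega$ for all $j$, and
\[
\|u_N\|_\omega^2\le\frac{64}\mu\Psi(u_N)\le\frac{32}{\mu B_N}\|v_0\|_\omega^2\le\frac{128\ell}{\mu N^2}\|v_0\|_\omega^2\le\frac14\|v_0\|_\omega^2 .
\]

In this run, $K_\pm$ are evaluated only at the points $p_j$ and $p_j+K_+p_j/L$, whose norms are at most $4\chi\|v_0\|_\omega$. By \eqref{eq:arg} and Lemma~\ref{lem:res}, every argument $w$ of $P_\pm$ satisfies
\[
\|w\|\le6a\chi\|v_0\|_\omega\le864\,a\chi\mu^{-1}\|F(v_0)\|_\omega\le\beta .
\]
By \eqref{eq:extrap}, $\pi_\pm(w)=P_\pm w$ at all these arguments. By induction, the actual iteration on the model coincides with the run just analyzed, and it at least halves $\Delta_L$.

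For the general problem, repeat the scaling argument in the proof of Theorem~\ref{thm:alm}, with $t_n=\Delta_L(x_n,y_n)$. By Lemma~\ref{lem:scale}, $\beta/t_n$ converges to the model value of $\beta$. Since the coefficients in $\pi_\pm$ sum to one, the maps
\[
w\mapsto t_n^{-1}\big(\pi_\pm(z^*+y^*/\rho+t_nw)-z^*\big)
\]
converge locally uniformly to their model counterparts. So do the scaled maps $F_\pm$ and $G$, and hence the $N$ scaled iterates converge. The same contradiction results. Each evaluation of $G$ uses at most twelve oracle calls.
\end{proof}

\begin{remark}
If $C$ is a subspace, we may take $\zeta_\pm=0$, and Algorithm~\ref{alg:probe} needs no information about $\theta$ beyond the oracle. Thus probes matter only when strict complementarity fails.
\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

A deterministic method knows the dimensions, the five constants of $\mathcal P$ and the starting pair. It chooses each oracle call, and its final output $\hat x$, as an arbitrary function of the previous answers.

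\begin{theorem}\label{thm:lower}
Suppose that $\chi\ge16$ and $L\ge2\mu$. Let $T\ge1$ and $\Delta_0>0$. Consider a deterministic method on $\M=\Y=\R^{9T}$ that starts at $(0,0)$ and makes $T$ oracle calls.
\begin{itemize}
\item[(i)] There is an exact problem in $\mathcal P$, with polyhedral $\theta$ and $\Delta_\nu(0,0)=\Delta_0$, for which
\[
\|\hat x-x^*\|\ge\tfrac12\Delta_0\exp(-23T/\Lambda_\nu).
\]
\item[(ii)] There is a convex exact problem in $\mathcal P$, with $\Delta_L(0,0)=\Delta_0$, for which any two vectors are probes and
\[
\|\hat x-x^*\|\ge\tfrac12\Delta_0\exp(-23T/\Lambda_\mu).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $n=2T$ and $\tau=8/\chi\le\frac12$. For $\lambda\in(0,1)$, define $W$ on $\R^n$ by $(Wu)_i=u_i-\lambda u_{i-1}$, where $u_0=0$. Then $\|W\|\le2$ and $\ip u{Wu}\ge(1-\lambda)\|u\|^2$. We construct two models in the variable $\xi=(s,u)\in\R^{2n}$, both with $Q=0$.

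\emph{The model for (i).} This is \eqref{eq:ex}. With $c=\frac12\sqrt{L\nu}$, let
\[
\tfrac12\ip\xi{H\xi}=\frac L4\|s\|^2+c\ip su,\qquad A\xi=\frac a3(s,\,u,\,\tau s-Wu),\qquad C=\R^{3n}_+,
\]
and $1-\lambda=\mu\tau/(2c)=8/\Lambda_\nu\le\frac12$. The bounds $-\nu I\preceq H\preceq LI$ are checked on $2\times2$ blocks, and $\|A\|^2\le\frac69a^2$. If $A\xi\in C$, then
\[
c\ip su\ge\frac c\tau\ip{Wu}u\ge\frac\mu2\|u\|^2,
\]
which gives \eqref{eq:S}. Given $w=\frac a3(w_1,w_2,w_3)$, take $u=-w_2$ and $s=|w_1|+|Wu-w_3|/\tau$, with componentwise absolute values. Then $A\xi+w\in C$ and $\|\xi\|\le3\sqrt7\|w\|/(a\tau)\le\|w\|/\sigma$. This gives \eqref{eq:R}.

\emph{The model for (ii).} Let
\[
\tfrac12\ip\xi{H\xi}=\frac L2\|s\|^2,\qquad A\xi=\frac a3(\tau s-Wu),\qquad C=\{0\}\subset\R^n,
\]
and $1-\lambda=\tau\sqrt{2\mu/L}=8\sqrt2/\Lambda_\mu\le\frac12$. If $A\xi=0$, then $\tau\|s\|\ge(1-\lambda)\|u\|$. So $\frac L4\|s\|^2\ge\frac\mu2\|u\|^2$, and \eqref{eq:S} holds. For \eqref{eq:R}, take $u=0$ and $s=-3w/(a\tau)$.

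\emph{Translation.} Let $\bar u_i=\alpha\lambda^{i-1}$ with $\alpha>0$, so that $W\bar u=\alpha e_1$. Put $x^*=(0,-\bar u)$. Put $y^*=\frac{3c}a(\bar u,0,0)$ in case (i), and $y^*=0$ in case (ii). In both cases $Hx^*+A^*y^*=0$. Hence
\[
f(x)=\tfrac12\ip x{Hx},\qquad g(x)=Ax,\qquad\theta(z)=\delta_C(z-Ax^*)+\ip{y^*}z
\]
is an exact problem with KKT pair $(x^*,y^*)$ and the above model. The squared error of the pair $(0,0)$ is at most $(1+9/(4\chi^2))\|\bar u\|^2\le2\|\bar u\|^2$. Choose $\alpha$ so that this error equals $\Delta_0$.

Say that the $i$th coordinate of each block has level $i$. Let $X_k$ and $Y_k$ be the primal and dual subspaces spanned by the coordinates of level at most $k$. The function $\theta$ is separable. We have $Ax^*=\frac a3(0,-\bar u,\alpha e_1)$ in case (i), and $Ax^*=\frac a3\alpha e_1$ in case (ii). Hence each summand of $\theta$ of level at least two is minimized at $0$. Consequently, for all $k\ge0$ and $t>0$,
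\begin{equation}\label{eq:chain}
HX_k\subset X_k,\qquad AX_k\subset Y_{k+1},\qquad A^*Y_k\subset X_k,\qquad\prox_{t\theta}(Y_k)\subset Y_{k+1}.
\end{equation}

\emph{Rotation.} For matrices $U,V$ with $9T$ rows and orthonormal columns, consider the data
\[
f(U^\top x)+\frac\mu2\|x-UU^\top x\|^2,\qquad VAU^\top x,\qquad\theta(V^\top z).
\]
They define an exact problem in $\mathcal P$ with KKT pair $(Ux^*,Vy^*)$ and the same initial error. Its proximal mapping is $w\mapsto w-VV^\top w+V\prox_{t\theta}(V^\top w)$. In case (ii) it is convex and its critical cone is a subspace, so any two vectors are probes.

We choose $U$ and $V$ as the method runs. At the $k$th call, choose their columns of level $k$ orthogonal to the earlier columns and to all vectors submitted in the corresponding space in calls $1,\dots,k$. All later columns will be orthogonal to these vectors too. The $k$th call then has $U^\top x\in X_{k-1}$ and $V^\top v,V^\top w\in Y_{k-1}$. By \eqref{eq:chain}, its answer depends only on the columns already chosen. After $T$ calls, choose the remaining columns in the same way, with those of $U$ also orthogonal to $\hat x$. The dimension suffices, since $3n+2T+1\le9T$. Then
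\[
\|\hat x-Ux^*\|^2\ge\sum_{i=T+1}^{2T}\bar u_i^2\ge\tfrac12\lambda^{2T}\|\bar u\|^2\ge\tfrac14\lambda^{2T}\Delta_0^2 .
\]
Finally, $\lambda\ge e^{-2(1-\lambda)}$ for $\lambda\in[\frac12,1]$, and $16\sqrt2<23$.
\end{proof}

Theorems~\ref{thm:alm} and \ref{thm:probe} hold globally on exact problems, so the upper and lower bounds can be compared on the same class.

\begin{corollary}
Let $\chi\ge16$, $L\ge2\mu$ and $\varepsilon\le\frac14$. Over the exact problems in $\mathcal P$, of all dimensions, the deterministic oracle complexity of reducing $\Delta_\nu$ by a factor $\varepsilon$ is $\Theta(\Lambda_\nu\log\varepsilon^{-1})$. When probes are supplied, that of reducing $\Delta_L$ by a factor $\varepsilon$ is $\Theta(\Lambda_\mu\log\varepsilon^{-1})$.
\end{corollary}

As usual, the hard instance depends on the method, on $T$ and on $\Delta_0$. Since $\Delta_0$ is arbitrary, prescribing a small initial error does not remove the obstruction. The difference between the two bounds is not caused by the weights in the error: $\Delta_L\le\Delta_\nu$, so part (i) also applies to the reduction of $\Delta_L$.

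\begin{remark}\label{rm:classical}
No rotation is needed for a method that forms its queries and output as linear combinations of earlier answers, because \eqref{eq:chain} applies to it directly. Examples are the ALM with a gradient or momentum inner solver, linearized ADMM, and the primal-dual hybrid gradient method, with any step sizes. These methods commute with the translation used in the proof. Hence bound (i) holds for them on the quadratic program \eqref{eq:ex}, with its constraints written as $A\xi\ge0$ and with the starting pair $(-x^*,-y^*)$. On the same program, Algorithm~\ref{alg:probe} has the convex rate, with the probes given in the next section.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Nonlinear, semidefinite and $\ell_1$-regularized programs}

For the most common functions $\theta$, probes can be written down without knowing the active set or the rank of the solution.

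\begin{proposition}\label{pro:explicit}
The following are probes:
\begin{itemize}
\item[(i)] $\zeta_\pm=0$ for $\theta=\delta_{\{0\}}$;
\item[(ii)] $\zeta_\pm=\pm I$ for the indicator of the positive semidefinite cone, and $\zeta_\pm=\pm(1,\dots,1)$ for $\theta=\delta_{\R^m_+}$;
\item[(iii)] $\zeta_\pm=\pm\sign(y^0)$ for $\theta=\alpha\|\cdot\|_1$, whenever $\|y^0-y^*\|_\infty<\alpha$.
\end{itemize}
For a separable sum of such functions, probes are obtained by concatenation.
\end{proposition}
\begin{proof}
Case (i) and the last assertion follow from the definition.

In the semidefinite case, diagonalize $z^*$ and $y^*$ simultaneously, and let $J$ index their common zero eigenvalues. By the formulas for the critical cone and the sigma term \cite{Sun}, $q(w)$ is the sum of the indicator of $\{w_{JJ}\succeq0\}$ and a function of the other blocks. The latter is a quadratic form plus the indicator of a subspace. So $P$, $P_+$ and $P_-$ agree on the other blocks. On $w_{JJ}$ they act as the projection onto the semidefinite cone, the identity and zero, respectively. If $\|w\|\le1$, then $(w+I)_{JJ}\succeq0$ and $(w-I)_{JJ}\preceq0$, as required. The orthant is a product of cones of order one.

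In case (iii), $Q=0$ and $C$ is a product of one-dimensional cones. Each factor is $\R$ or $\{0\}$, except when $z_i^*=0$ and $|y_i^*|=\alpha$. In that case the factor is $\sign(y_i^*)\R_+$, and $\sign(y^0_i)=\sign(y_i^*)$.
\end{proof}

Only finitely many vectors occur in (iii), so the neighborhood in Theorem~\ref{thm:probe} can be chosen independently of $y^0$. We obtain the following result.

\begin{corollary}\label{cor:sdp}
Consider a $\mathcal C^2$ problem on a Riemannian manifold with equality, inequality and semidefinite constraints and $\ell_1$ terms. Suppose that the M-SRCQ and M-SOSC hold at a KKT pair, with known constants as in Definition~\ref{def:class}. From every sufficiently close pair, Algorithm~\ref{alg:probe} with the above probes reduces $\Delta_L$ by a factor $\varepsilon\le\frac12$ in $O(\chi\sqrt{L/\mu}\,\log\varepsilon^{-1})$ oracle calls.
\end{corollary}

\subsection{Sparse optimization on the sphere}

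Consider the minimization of $f(x)+\alpha\|x\|_1$ over the unit sphere. It is shown in \cite{BDZ} that the M-SRCQ holds at every KKT pair, because $\R x^*\subset C$. The same inclusion gives the condition number. Here $A$ is the inclusion of $(x^*)^\perp$ in $\R^n$. For any $w$, let $-\xi$ be its projection onto $(x^*)^\perp$. Then $A\xi+w\in\R x^*$, so $q(A\xi+w)=0$, and $\|\xi\|\le\|w\|$. Thus we may take $\sigma=a=1$.

By Corollary~\ref{cor:sdp}, near any solution satisfying the M-SOSC, each digit costs $O(\sqrt{L/\mu})$ gradients and soft-thresholding operations. This is the order of Nesterov's method for a smooth strongly convex function, and it holds whether or not strict complementarity does.

\section{Conclusion}\label{sec:con}

The two conditions that characterize robust isolated calmness also bound the local cost of first-order methods. With momentum and averaged multipliers, the Riemannian ALM costs $O(\chi\sqrt{L\nu}/\mu)$ oracle calls per digit. Two probes lower this to $O(\chi\sqrt{L/\mu})$. In the parameter range of Theorem~\ref{thm:lower}, each bound is optimal for deterministic methods with the corresponding information.

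Some questions remain. Our neighborhoods of convergence depend on the problem and are not quantified. The methods use the constants of Definition~\ref{def:class}, and their numerical factors are large, so a practical version would have to adapt its parameters. We have not tested them numerically. The lower bounds say nothing about randomized methods. Finally, the analysis uses the M-SRCQ, which can fail for sparse principal component analysis with several components \cite{BDZ}. The optimal cost with nonunique multipliers is not determined here.

\end{document}
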